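# An Exact Spectral Limit on Repeating Sensor Interference for Confining the Subharmonics of Current-Mode Control to Half the Switching Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract**—Interference on the current sensor can destabilize a high-frequency current-mode converter and produce subharmonics that are hard to filter. Cui and Avestruz guarantee global stability in terms of the spectral bound $\Lambda_{ub}=\int|\omega W(\omega)|\,d\omega$ of the interference. We determine exactly how far their limit can be raised if an oscillation at half the switching frequency is tolerated. We assume fixed ramp slopes, a constant command, interference that repeats every cycle, and a loop that is stable without interference. Below an explicit limit $\Lambda_*$, every trajectory converges to an orbit of period one or two. Above it, a single sinusoid can create an orbit of period four. For uncompensated constant off-time control, the limit rises from $0.5$ to about $0.866$ times the ramp slope. The same formula covers constant on-time control, fixed-frequency control, and slope compensation. We also give a sharp bound on the remaining oscillation, and a second limit beyond which no lower bound on the subharmonic frequency is possible.

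## I. Introduction

Current-mode control ends each switching interval when the sensed inductor current reaches a command. The decision rests on one measurement per cycle, so ringing on the sensor directly moves the switching instant. At high switching frequencies this error can sustain subharmonic oscillations.

Cui and Avestruz [1] model the corrupted loop as a Lure system. With rising slope $m_1$ and falling slope $m_2$, they prove global stability for $\Lambda_{ub}<m_1/2$ under constant off-time control, and for $\Lambda_{ub}<(m_1-m_2)/2$ under fixed-frequency peak control. A compensation slope $m_s$ raises the first limit to $m_1/2+m_s$ [2]. Their linearization shows that the equilibrium can be unstable beyond these limits. They also identify the practical obstacle in that regime: an output filter cannot be designed without a lower bound on the subharmonic frequency.

Other work on current-mode control locates the first subharmonic instability [3], [4], or explains intermittent chaos caused by a spurious signal [5]. For general discrete-time Lure systems, [6] bounds the amplitude of periodic orbits. The dynamics of skew tent maps, which arise here from piecewise linear interference, are classified in [7], [8]. To our knowledge, no earlier result determines the range of $\Lambda_{ub}$ in which slower subharmonics are impossible.

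We determine this range. Let $c>0$ denote the stability limit above, and let $2m$ be the change in the next valley current per unit change in on time. Define

$$
\Lambda_*=\min_{0<\vartheta\le\pi/2}\frac{\sqrt{m^2+c^2\vartheta^2+c^2(1-\vartheta\cot\vartheta)^2}}{\sin\vartheta}.\tag{1}
$$

For fixed slopes, a constant command, and repeating interference, we prove the following.

1. If $\Lambda_{ub}<\Lambda_*$, every trajectory converges to an orbit of period one or two.
2. Every bound larger than $\Lambda_*$ admits a sinusoid with a period-four orbit, and an interference function of the class in [1] with an attracting one.
3. Every bound larger than $c+m$ admits, for each even period, an interference function with an attracting orbit of that period.

Moreover, $c+\tfrac23m<\Lambda_*<c+m$. Hence no frequency guarantee based on $\Lambda_{ub}$ alone, however weak, can extend ours by more than $m/3$.

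The circle criterion in [1] uses $\Lambda_{ub}$ only as a Lipschitz constant. That information cannot give (1), as an example in Section II-E shows. We use the spectrum itself, through a linear functional that is large on a period-four orbit and bounded on every sinusoid. Such dual certificates are standard for total-variation problems [9], and $\Lambda_{ub}$ is known in approximation theory as Barron's norm [10]. The passage from periodic orbits to all trajectories is classical [11], [12]. The new steps are the construction of the functional and the proof that a single tone is extremal.

Section II develops the model and the limits, and Section III concludes. Design equations and the longer proofs are in the appendices.

## II. Spectral Approach to Subharmonics

### A. Interference

Ringing launched by the switching edge is modeled as a function of the time since that edge. We use a class wide enough to contain both pure tones and damped ringing.

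**Definition 1.** A *repeating interference* is a bounded real function $w$, the same in every cycle, whose derivative is $w'(t)=\int e^{j\omega t}\,d\nu(\omega)$ for a finite complex measure $\nu$. Its bounds are

$$
\Lambda_{ub}=\int d|\nu|,\qquad A_{ub}=\int\frac{d|\nu|}{|\omega|}\le\infty .
$$

It is *regular* if $w(t)=\int W(\omega)e^{j\omega t}d\omega$, where $W$ is integrable and vanishes outside a compact set that excludes zero.

Regular interference satisfies [1, Definition 2], and the two bounds are then exactly the integrals defined there. A tone $A\sin(\omega t+\gamma)$ has $\Lambda_{ub}=|A\omega|$.

For ringing $\sum_kA_ke^{-\zeta_kt}\sin(\omega_kt+\gamma_k)$ on $t\ge0$, extend $w'$ to negative time using the envelopes $e^{-\zeta_k|t|}$. Each envelope is the Fourier transform of a probability measure, so

$$
\Lambda_{ub}\le\sum_k|A_k|\sqrt{\omega_k^2+\zeta_k^2}.
$$

### B. Dynamical Mapping

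As in [1], the converter is in continuous conduction with fixed ramp slopes. The command $I_c$ is constant. On-time limits are omitted until Section II-E4.

Let $T_{\rm on}$ be the equilibrium on time, and put $x_n=t_{\rm on}[n]-T_{\rm on}$. Under peak control, the valley current satisfies

$$
i_v[n+1]=i_v[n]+2mx_n,\qquad I_c=i_v[n]+(m_1+m_s)t_{\rm on}[n]+w(t_{\rm on}[n]).
$$

Here $m=m_1/2$ for constant off-time and $m=(m_1+m_2)/2$ for fixed frequency. In both cases $c=m_1+m_s-m$. Valley control follows by exchanging the two slopes and reversing the sign of $w$; see Table I. We assume $c>0$ throughout, which is the stability condition without interference.

Define

$$
\varphi(x)=cx+w(T_{\rm on}+x),\qquad h(x)=\varphi(x)+mx .
$$

Eliminating $i_v$ gives two equivalent forms of the loop:

$$
h(x_{n+1})=h(x_n)-2mx_n,\qquad \varphi(x_{n+1})-\varphi(x_n)=-m(x_n+x_{n+1}).\tag{2}
$$

Suppose $\inf h'>0$, which holds whenever $\Lambda_{ub}<c+m$. The comparator then has a unique crossing, and (2) defines a $C^1$ map $x_{n+1}=F(x_n)$.

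The *period* of an orbit always means its least period. The multiplier of a periodic orbit is

$$
\prod_n\frac{\varphi'(x_n)-m}{\varphi'(x_n)+m},\tag{3}
$$

and the orbit is *attracting* if this has modulus less than one. Summing (2) over a period shows that $\sum_nx_n=0$. A period-two orbit is therefore $\{s,-s\}$, and it lasts exactly two nominal switching periods.

Finally, (2) gives

$$
|F(x)|\le\kappa|x|+(1-\kappa)X_0,\qquad \kappa=\frac{|c-m|}{c+m}<1,\quad X_0=\frac{\sup|w|}{\min(c,m)}.\tag{4}
$$

Every interval $[-X,X]$ with $X>X_0$ is thus invariant, and every trajectory enters it.

### C. Period-Four Orbits

For $s\ne0$, replacing $\varphi(x)$ by $\varphi(sx)/s$ divides all orbits by $s$. This *rescaling* preserves $c$, $m$, $\Lambda_{ub}$, and $\inf h'$. Proposition 1 uses it to reduce period-four behavior to one family of configurations. The proof is in Appendix B.

**Proposition 1.** *Suppose $\inf h'>0$ and $F$ has an orbit of period four. After rescaling, $F$ has an orbit*

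$$
(x_0,x_1,x_2,x_3)=(1+\beta,\,-1-\alpha,\,1-\beta,\,-1+\alpha),\qquad 0<\alpha<\beta<1.\tag{5}
$$

*The points (5) form an orbit, in this order, if and only if for some constant $C$*

$$
\bigl(\varphi(x_0),\dots,\varphi(x_3)\bigr)=(C-m\alpha,\;C-m\beta,\;C+m\alpha,\;C+m\beta).\tag{6}
$$

### D. Worst-Case Tone

Equation (6) prescribes three averages of the interference slope. We combine them, with weights $p\ge q>0$ and $r>0$, into

$$
L(v)=\frac{p}{2\beta}\int_{1-\beta}^{1+\beta}v-\frac{q}{2\alpha}\int_{-1-\alpha}^{-1+\alpha}v+\frac r4\left(\int_{-1-\alpha}^{1+\beta}v+\int_{-1+\alpha}^{1-\beta}v\right).\tag{7}
$$

Write $\operatorname{sinc}y=(\sin y)/y$. As $\alpha,\beta\to0$, the gain of $L$ at frequency $\omega$ tends to

$$
E(\omega)=\sqrt{(p+q)^2\sin^2\omega+\bigl((p-q)\cos\omega+r\operatorname{sinc}\omega\bigr)^2}.
$$

Proposition 2 shows that this limiting configuration is the worst one. The proof, in Appendix C, replaces each tone by a tone of another frequency that does at least as well on the limiting configuration.

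**Proposition 2.** *If $0<\alpha\le\beta\le1$ and $v(x)=\int e^{j\omega x}d\nu(\omega)$, then*

$$
|L(v)|\le\sup_{0<\omega\le\pi/2}E(\omega)\int d|\nu| .
$$

We now choose the weights. Let $R(\vartheta)=1-\vartheta\cot\vartheta$, which is positive and increasing on $(0,\pi/2]$. The expression in (1) diverges at zero and has positive derivative at $\pi/2$, so it has a minimizer $\theta\in(0,\pi/2)$. With $R$ and $R'$ evaluated at $\theta$, set

$$
p-q=R,\qquad p+q=\sqrt{R^2+m^2/c^2},\qquad r=\theta R',\qquad N=\frac{\Lambda_*\sin^2\theta}{c}.\tag{8}
$$

**Proposition 3.** *For the weights (8), $E(\omega)\le N$ on $(0,\pi/2]$, and*

$$
(p-q+r)c+2m\sqrt{pq}=N\Lambda_*.\tag{9}
$$

The proof is in Appendix D. The proposition implies $N\ge E(0^+)=p-q+r$ and $N\ge E(\pi/2)>2\sqrt{pq}$. Substituting these in (9) gives

$$
\Lambda_*<c+m.\tag{10}
$$

### E. The Spectral Bound Predicts Subharmonic Behavior

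#### 1) Large-Signal Confinement to Half the Switching Frequency

Theorem 1 holds for every initial current. It needs no information about the phases or bandwidth of the interference.

**Theorem 1.** *Let $c>0$, and let $w$ be a repeating interference with $\Lambda_{ub}<\Lambda_*$. Every trajectory of (2) converges to the equilibrium or to an orbit of period two.*

*Proof.* By (10), $\inf h'>0$. Suppose there is a period-four orbit. By Proposition 1 we may assume (5) and (6).

Put $v(x)=c-\varphi'(x)=-w'(T_{\rm on}+x)$. By (6), the averages multiplying $p$, $-q$, and $r$ in (7) are $c+m\alpha/\beta$, $c-m\beta/\alpha$, and $c$. Therefore

$$
L(v)=(p-q+r)c+m\left(\frac{p\alpha}{\beta}+\frac{q\beta}{\alpha}\right)\ge(p-q+r)c+2m\sqrt{pq}=N\Lambda_*.
$$

Propositions 2 and 3 give $L(v)\le N\Lambda_{ub}$, a contradiction. Thus $F^2$ has no orbit of period two.

Coppel's theorem [11] states that if a continuous self-map of a compact interval has no period-two orbit, every trajectory converges to a fixed point. Apply it to $F^2$ on an invariant interval given by (4). ∎

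The spectral hypothesis cannot be replaced by a Lipschitz bound. Put $\ell=\sqrt{c^2+m^2}$, which is smaller than $\Lambda_*$ by (1). Take $w(T_{\rm on}+x)=-|\ell x+c|$ on $[-2,2]$, continued by constants. Then $\varphi(1)=\varphi(-1)$, and the slopes of $\varphi$ near $\pm1$ are $c\mp\ell$. Equation (6) holds for small $\beta$ and $\alpha=\beta(\ell-c)/m$, so period four occurs at Lipschitz constant $\ell$.

This example is the known boundary of the two-cycle region of a skew tent map [7], [8]. Its margin $\ell-c$ tends to zero as slope compensation increases. The spectral margin $\Lambda_*-c$ always exceeds $2m/3$, as shown in Appendix A.

#### 2) Limits to Further Improvement

Theorem 2 shows that (1) is exact, and that all frequency guarantees fail beyond $c+m$. The constructions are in Appendix E.

**Theorem 2.** *Let $c>0$.*

*(i) If $\Lambda>\Lambda_*$, some pure tone with $\Lambda_{ub}<\Lambda$ produces an orbit of period four.*

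*(ii) If $\Lambda>\Lambda_*$, some regular interference with $\Lambda_{ub}<\Lambda$ produces an attracting orbit of period four.*

*(iii) If $\Lambda>c+m$ and $K\ge1$ is an integer, some regular interference with $\Lambda_{ub}<\Lambda$ produces an attracting orbit of period $2K$.*

*In every case $\inf h'>0$, and the orbit can be placed in any neighborhood of $x=0$.*

The examples therefore rely on neither multiple comparator crossings nor duty-cycle saturation.

#### 3) Amplitude of the Remaining Subharmonic

Filter design needs an amplitude as well as a frequency. Let $S(y)=\sin(\min\{y,\pi/2\})$.

**Corollary 1.** *Suppose $0<c<\Lambda<\Lambda_*$ and $0<A<\infty$. For repeating interference with $\Lambda_{ub}\le\Lambda$ and $A_{ub}\le A$, every trajectory satisfies $\lim|x_n|\le s_*$, where $s_*$ is the positive root of*

$$
cs=A\,S(\Lambda s/A).
$$

*A pure tone within these bounds attains equality.*

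*Proof.* By Theorem 1 it suffices to consider an orbit $\{s,-s\}$ with $s>0$. By (2), $\varphi(s)=\varphi(-s)$, so

$$
cs\le\int|\sin\omega s|\,\frac{d|\nu|}{|\omega|}\le A_{ub}\,S\!\left(\frac{\Lambda_{ub}s}{A_{ub}}\right)\le A\,S\!\left(\frac{\Lambda s}{A}\right).
$$

The second step is Jensen's inequality, since $S$ is concave and dominates $|\sin|$. The third holds because $S$ is nondecreasing and $S(y)/y$ is strictly decreasing. The latter fact also gives $s\le s_*$.

For equality, take $w(T_{\rm on}+x)=-A\sin\omega x$ with $A\omega=\min\{\Lambda,\pi c/2\}$. ∎

#### 4) Nearly Repeating Interference and On-Time Limits

A non-repeating component feeds through to the current [1], so exact confinement cannot survive it. Approximate confinement does survive when that component is small.

**Corollary 2.** *Let $w$ satisfy Theorem 1, and let $\eta>0$. There is $\varepsilon>0$ with the following property. If the interference in cycle $n$ is $w+u_n$, where $u_n$ is continuous and $\sup|u_n|\le\varepsilon$, then every trajectory satisfies $\limsup|x_{n+2}-x_n|\le\eta$.*

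*Proof.* We have $|x_{n+1}-F(x_n)|\le\delta$, where $\delta=2\varepsilon/\inf h'$. By (4), for small $\varepsilon$ all such sequences eventually remain in one compact $F$-invariant interval.

If the claim fails, then along a sequence $\varepsilon\to0$ there are trajectories with limit points $z_\varepsilon$ satisfying $|F^2(z_\varepsilon)-z_\varepsilon|\ge\eta/2$. Each $z_\varepsilon$ lies on a closed chain that follows $F$ with errors at most $2\delta$. An accumulation point of the $z_\varepsilon$ is therefore chain recurrent, meaning that it lies on closed chains with arbitrarily small errors. It is not fixed by $F^2$.

Block and Franke [13] proved that if the periodic points of a continuous self-map of a compact interval form a closed set, every chain recurrent point is periodic. By Theorem 1, the periodic points here are exactly the fixed points of $F^2$. This is a contradiction. ∎

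Theorem 1 also holds with on-time limits, provided that they leave the range $|x|\le X$ unrestricted for some $X>X_0$. Let $\xi_n$ be the deviation of the crossing time before clamping. Then $h(\xi_{n+1})=h(\xi_n)-2m\operatorname{sat}(\xi_n)$, so $\xi_{n+1}$ moves from $\xi_n$ toward $F(\xi_n)$ without passing it. By (4), $|\xi_{n+1}|<|\xi_n|$ whenever $|\xi_n|\ge X$. By continuity and compactness the trajectory enters $[-X,X]$, after which the limits are inactive.

## III. Conclusion

For a current loop with fixed slopes, a constant command, repeating interference, and $c>0$, equation (1) is the exact limit for confining subharmonics to half the switching frequency. A single tone determines this limit. Between $c$ and $\Lambda_*$ the equilibrium may be unstable, but the resulting oscillation has a known frequency and, given $A_{ub}$, a sharp amplitude bound. Beyond $c+m$, attracting subharmonics can be arbitrarily slow. We have not located the onset of unbounded periods between $\Lambda_*$ and $c+m$, and we have not treated the outer voltage loop.

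## Appendix A: Design Equations for Four Current-Mode Converters

Table I lists the parameters in (1). Table II gives rounded values, which are not used in any proof.

**Table I. Loop parameters**

| Control | $m$ | $c$ |
|---|---|---|
| Constant off-time | $m_1/2$ | $m_1/2+m_s$ |
| Constant on-time | $m_2/2$ | $m_2/2+m_s$ |
| Fixed-frequency peak | $(m_1+m_2)/2$ | $(m_1-m_2)/2+m_s$ |
| Fixed-frequency valley | $(m_1+m_2)/2$ | $(m_2-m_1)/2+m_s$ |

**Table II. Interference limits in units of $m_1$**

| Control | $c$ | $\Lambda_*$ | $c+m$ |
|---|---|---|---|
| Constant off-time, $m_s=0$ | 0.500 | 0.866 | 1 |
| Constant off-time, $m_s=m_1$ | 1.500 | 1.846 | 2 |
| Fixed-frequency peak, duty 0.25, $m_s=0$ | 0.333 | 0.853 | 1 |
| Fixed-frequency peak, duty 0.40, $m_s=0$ | 0.167 | 0.885 | 1 |

**Proposition 4.** *For all $c,m>0$, $\Lambda_*>c+\frac23m$. The constant $\frac23$ cannot be increased.*

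*Proof.* Put $\sigma=\sin^2\theta$ and $t=m/c$. The inequality is equivalent to

$$
(1-\tfrac49\sigma)t^2-\tfrac43\sigma t+(\theta^2+R^2-\sigma)>0.\tag{11}
$$

The power series of $\arcsin^2$ and of $R$ have nonnegative coefficients, so

$$
\theta^2\ge\sigma+\frac{\sigma^2}3+\frac{8\sigma^3}{45}+\frac{4\sigma^4}{35},\qquad R\ge\frac{\theta^2}3+\frac{\theta^4}{45}\ge\frac\sigma3+\frac{2\sigma^2}{15}.
$$

Hence $\theta^2+R^2-\sigma\ge\frac49\sigma^2(1+\frac35\sigma+\frac9{35}\sigma^2)$. Also,

$$
(1-\tfrac49\sigma)(1+\tfrac35\sigma+\tfrac9{35}\sigma^2)=1+\frac{\sigma(49-3\sigma-36\sigma^2)}{315}>1.
$$

The quadratic in (11) therefore has negative discriminant, which proves the inequality.

As $m/c\to0$, taking $\vartheta^2=3m/(2c)$ in (1) gives $\Lambda_*^2\le c^2+\frac43cm+O(m^2)$. Thus $(\Lambda_*-c)/m\to\frac23$. ∎

## Appendix B: Proof of Proposition 1

The equivalence with (6) follows by substituting (5) in (2). For the first claim we use the standard covering argument for interval maps [12].

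Take any period-four orbit. Its points sum to zero, so (2) gives

$$
\varphi(x_2)-\varphi(x_0)=m(x_3-x_1),\qquad \varphi(x_3)-\varphi(x_1)=-m(x_2-x_0).
$$

The secant slopes of $\varphi$ on the even pair and on the odd pair therefore have product $-m^2$. Relabel cyclically so that the even pair has negative slope and $x_0>x_2$. Then

$$
(x_0,x_1,x_2,x_3)=(s+\beta,\,-s-\alpha,\,s-\beta,\,-s+\alpha),\qquad \alpha,\beta>0.
$$

The negative slope is $-m\alpha/\beta$. Since $\varphi'>-m$, we have $\alpha<\beta$. Reflection, which is rescaling by $-1$, followed by a shift of two labels changes the sign of $s$. If some orbit has $|s|>\beta$, rescaling therefore gives (5).

Suppose instead that every period-four orbit has $|s|\le\beta$. Then $\beta$ is bounded away from zero. Otherwise a sequence of orbits would shrink to zero, and their secant slopes would give $\varphi'(0)^2=-m^2$. Together with (4), this shows that the set of period-four orbits is compact.

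Choose an orbit of least diameter, and reflect so that $s\ge0$. Then $x_1<0$ and $x_2\le0$. Since zero is fixed, $x_2<0$. By (2), $x_{n+1}-x_n$ has the sign of $-x_n$. Using also $\alpha<\beta$, we obtain

$$
x_1<x_2<x_3<x_0.
$$

Let $J=[x_2,x_3]$ and $J'=[x_3,x_0]$. Then $F(J)\supset J'$ and $F(J')\supset J\cup J'$. The covering loop $J\to J'\to J'\to J'\to J$ gives $z\in J$ with $F^4(z)=z$ and $F(z),F^2(z),F^3(z)\in J'$.

If $F^2(z)=z$, then $z=x_3$, which is impossible. Thus $z$ has period four, and its orbit lies in $[x_2,x_0]$. This contradicts minimality. ∎

## Appendix C: Proof of Proposition 2

Let $E_*=\sup_{0<\omega\le\pi/2}E(\omega)$. The modulus of $L(e^{\pm j\omega x})$ is the maximum over $\gamma$ of $L(\cos(\omega x-\gamma))$. By superposition and continuity, it suffices to bound this maximum by $E_*$ for $\omega>0$.

Put

$$
U=\omega-\gamma,\quad V=\omega+\gamma,\quad a=\omega\alpha,\quad b=\omega\beta,\quad k=\frac r{2\omega}.
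$$

Integration gives

$$
L=p\cos U\operatorname{sinc}b-q\cos V\operatorname{sinc}a+r\mu,\qquad \mu=\frac{\sin U\cos b+\sin V\cos a}{U+V}.\tag{12}
$$

Here $\mu\le1$, because $\mu$ is an average of a unit tone. For $a=b=0$ the expression becomes

$$
L_0(U,V)=p\cos U-q\cos V+r\,\frac{\sin U+\sin V}{U+V}\le E\!\left(\frac{U+V}2\right),\tag{13}
$$

where the inequality follows by expanding in $\cos\gamma$ and $\sin\gamma$.

**1. High frequencies: $\omega\ge\pi/2$.** Cauchy–Schwarz, applied separately to the terms in $U$ and in $V$, gives

$$
L\le B(\omega):=\sqrt{p^2+k^2}+\sqrt{q^2+k^2}.
$$

The function $B$ is decreasing. Consider the angles $U_\omega=\arctan(k/p)$ and $V_\omega=\pi-\arctan(k/q)$. Since $p\ge q$, their sum lies in $(\pi/2,\pi]$ for every positive frequency. By continuity, some $\omega_1\in[\pi/4,\pi/2]$ satisfies $U_{\omega_1}+V_{\omega_1}=2\omega_1$. Hence

$$
L\le B(\omega_1)=L_0(U_{\omega_1},V_{\omega_1})\le E_*.
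$$

**2. Low frequencies: location of the worst phase.** Now $0<a\le b\le\omega<\pi/2$. As a function of phase, $L=L_{\max}\cos(\gamma-\gamma_0)$. Its values at $\gamma=\pi/2$ and $\gamma=\pi/2-\omega$ are

$$
(p\operatorname{sinc}b+q\operatorname{sinc}a)\sin\omega+k\cos\omega\,(\cos a-\cos b)>0,
$$

$$
p\operatorname{sinc}b\,\sin2\omega+k(\cos a-\cos2\omega\cos b)>0.
$$

Thus $\sin\gamma_0>0$ and $\sin(\omega+\gamma_0)>0$. Taking $\gamma=\gamma_0\in(0,\pi)$, we have

$$
\omega<V<\pi,\qquad U<\omega.
$$

We will find $U'$ and $V'$ such that

$$
\cos U'\ge\cos U\operatorname{sinc}b,\qquad \sin U'-\mu U'\ge\sin U\cos b-\mu U,\tag{14}
$$

$$
\cos V'\le\cos V\operatorname{sinc}a,\qquad \sin V'-\mu V'\ge\sin V\cos a-\mu V.\tag{15}
$$

**3. Choice of $U'$.** If $U\ge0$, then $U'=U$ satisfies (14).

If $U=-u<0$, take $U'=0$. The first inequality is immediate. For the second, note that $u+2b\le V<\pi$. On $[0,\pi)$, the function $\log\operatorname{sinc}$ is decreasing, concave, and zero at the origin, so it is subadditive. Consequently,

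$$
\operatorname{sinc}V\le\operatorname{sinc}u\,\operatorname{sinc}2b\le\operatorname{sinc}u\,\cos b.
$$

By (12),

$$
\mu(V-u)=\sin V\cos a-\sin u\cos b\le(V-u)\operatorname{sinc}u\,\cos b.
$$

Hence $\mu u\le\sin u\cos b$, which is the second inequality in (14).

**4. Choice of $V'$.** If $V\ge\pi/2$, then $V'=V$ satisfies (15).

Otherwise take $V'=\arccos(\cos V\operatorname{sinc}a)\in(V,\pi/2)$. Since $\cos V'\ge\cos V\cos a\ge\cos(V+a)$, we have $V'\le V+a\le2V$. Using $\mu\le1$ and $1-\cos t=\tan(t/2)\sin t$, we obtain

$$
\int_V^{V'}(\mu-\cos t)\,dt\le\tan V\,(\cos V-\cos V')=\sin V\,(1-\operatorname{sinc}a)\le\sin V\,(1-\cos a).
$$

This is the second inequality in (15).

**5. Comparison.** By (12), the right sides of the second inequalities in (14) and (15) sum to zero. Therefore $\sin U'+\sin V'\ge\mu(U'+V')$, and $L\le L_0(U',V')$.

Either both new angles are less than $\pi/2$, or $U'+V'=\max(2\omega,V)$. In both cases $0<U'+V'<\pi$, so (13) gives $L\le E_*$. ∎

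## Appendix D: Proof of Proposition 3

From $R'=\theta/\sin^2\theta-\cot\theta$ we obtain the identities

$$
R\cot\theta+R'=\theta,\qquad \frac{\theta R}{\sin^2\theta}+R'=\theta+RR'.\tag{16}
$$

Multiplying the first by $\theta$ gives $R+r=\theta^2+R^2$. Since $2\sqrt{pq}=m/c$, the left side of (9) is $c(\theta^2+R^2)+m^2/c$. This equals $N\Lambda_*$ by (1).

Next define

$$
\Delta(\omega)=\frac{E(\omega)^2-N^2}{\sin^2\omega}=(p+q)^2+\left(R\cot\omega+\frac r\omega\right)^2-\frac{N^2}{\sin^2\omega}.
$$

Equations (1), (8), and (16) give $\Delta(\theta)=0$. Stationarity in (1) gives $(\Lambda_*/c)^2\sin\theta\cos\theta=\theta+RR'$. Therefore

$$
\tfrac12\Delta'(\theta)=-\frac{\theta R}{\sin^2\theta}-R'+\theta+RR'=0.
$$

It remains to show that $\Delta$ is concave in the variable $z=\cot^2\omega$. Put $u=\omega^{-2}$. On $0<\omega<\pi/2$,

$$
\frac{du}{dz}=\frac{\sin^3\omega}{\omega^3\cos\omega},\qquad \frac{d}{d\omega}\log\frac{du}{dz}=\frac{2(2+\cos y)}{\sin y}-\frac6y,\quad y=2\omega.
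$$

The last expression is positive by the classical inequality $y>3\sin y/(2+\cos y)$. Indeed, the difference of its two sides vanishes at zero and has derivative $(1-\cos y)^2/(2+\cos y)^2$.

Since $z$ decreases with $\omega$, it follows that $u$ is concave in $z$. So is the geometric mean $\sqrt{zu}$, and hence so is

$$
\Delta=(p+q)^2+R^2z+2Rr\sqrt{zu}+r^2u-N^2(1+z).
$$

A concave function lies below its tangent, so $\Delta\le0$. The endpoint $\omega=\pi/2$ follows by continuity. ∎

## Appendix E: Proof of Theorem 2

Rescaling moves any orbit into a prescribed neighborhood of zero, so we work at unit scale.

**1. The extremal tone.** For $\Lambda_*\le\lambda<c+m$, choose $\gamma\in(0,\pi/2)$ with $\lambda\cos\gamma=c\theta/\sin\theta$. This is possible by (1). Set

$$
w(T_{\rm on}+x)=-\frac\lambda\theta\sin(\theta x-\gamma).
$$

Then $\inf h'>0$ and $\varphi(1)=\varphi(-1)$, so $\{1,-1\}$ is an orbit. Moreover,

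$$
\varphi'(\pm1)=cR\mp\lambda\sin\theta\sin\gamma,\qquad \varphi'(1)\varphi'(-1)=-m^2-(\lambda^2-\Lambda_*^2)\sin^2\theta.\tag{17}
$$

Take $\Lambda_*<\lambda<\min(\Lambda,c+m)$, and let $G=F^2$. By (3) and (17),

$$
1+G'(1)=\frac{2\bigl(\varphi'(1)\varphi'(-1)+m^2\bigr)}{h'(1)h'(-1)}<0.
$$

Thus $G(x)<1$ and $G^2(x)>x$ immediately to the right of $1$. By (4), $G^2$ has a first fixed point $z>1$, and $G^2(x)>x$ on $(1,z)$.

If $G(z)=z$, some $y\in(1,z)$ has $G(y)=1$. Then $G^2(y)=1<y$, a contradiction. Hence $z$ has period four under $F$, which proves (i).

**2. Local corrections.** Fix a smooth function $\chi$ that is supported in $[-1/3,1/3]$ and equals one near zero. Adding

$$
\bigl(d_0+d_1(x-z)\bigr)\,\chi\!\left(\frac{x-z}\delta\right)\tag{18}
$$

to $\varphi$ changes its value at $z$ by $d_0$ and its slope by $d_1$. By scaling of the Fourier transform, it changes $\Lambda_{ub}$, and also $h'$ uniformly, by $O(|d_0|/\delta+|d_1|)$.

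**3. An attracting period-four orbit.** Take the tone of step 1 with $\lambda=\Lambda_*$. The two slopes in (17) have product $-m^2$ and positive sum. Therefore $\varphi'(1)=-m\rho$ and $\varphi'(-1)=m/\rho$ for some $0<\rho<1$.

In (5), choose $\beta=\varepsilon$ and $\alpha=\rho\varepsilon$. By Taylor's theorem, (6) holds with $C=\varphi(1)$ up to errors $O(\varepsilon^2)$. Use four disjoint corrections (18), with $\delta=\rho\varepsilon$, to make (6) exact and to set

$$
\varphi'(x_0)=\varphi'(x_2)=-m\rho,\qquad \varphi'(x_1)=\varphi'(x_3)=(1-\varepsilon)m/\rho.
$$

For small $\varepsilon$, we then have $\Lambda_{ub}\le\Lambda_*+O(\varepsilon)<\min(\Lambda,c+m)$. The multiplier is

$$
\left(\frac{1+\rho}{1-\rho}\cdot\frac{1-\varepsilon-\rho}{1-\varepsilon+\rho}\right)^2<1.
$$

**4. An attracting orbit of period $2K$.** Start from

$$
\varphi_0(x)=\frac{2m}\pi(1-\varepsilon^2)\cos\frac{\pi x}2,\qquad h_0(x)=\varphi_0(x)+mx.
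$$

The interference slope $\varphi_0'-c$ has spectral bound less than $c+m$. Its constant term makes $w$ unbounded, which step 5 corrects. We have $h_0'\ge m\varepsilon^2$ everywhere, and $h_0'=O(\varepsilon^2)$ within $O(\varepsilon)$ of $1$. Constants here may depend on $K$.

For $i=0,\dots,K-1$, with $H_K=H_0$, define

$$
x_{2i}=1+i\varepsilon,\qquad H_i=h_0(x_{2i}),\qquad x_{2i+1}=-x_{2i}+\frac{H_i-H_{i+1}}{2m}.
$$

The $H_i$ differ from one another by $O(\varepsilon^3)$, so these $2K$ points are distinct for small $\varepsilon$. Keep $\varphi=\varphi_0$ near the even points. At the odd points prescribe

$$
\varphi(x_{2i+1})=H_{i+1}+mx_{2i+1},\qquad \varphi'(x_{2i+1})=m.
$$

Then $h(x_{2i+1})=H_i-2mx_{2i}$ and $h(x_{2i+1})-2mx_{2i+1}=H_{i+1}$. The points therefore form an orbit of (2), and its multiplier is zero.

Because $\varphi_0$ is even, $\varphi_0(x)-mx=h_0(-x)$. The prescribed values thus differ from those of $\varphi_0$ by $O(\varepsilon^3)$, and the prescribed slopes differ by $O(\varepsilon^2)$. Corrections (18) with $\delta=\varepsilon$ realize them at spectral cost $O(\varepsilon^2)$. They are supported near $-1$, where $h_0'>m$. For small $\varepsilon$, we obtain $\inf h'>0$ and $\Lambda_{ub}<\Lambda$.

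**5. Regular interference.** In the examples of steps 3 and 4, modify $w'$, viewed as a function of $x$, as follows.

1. Delete the spectrum on $0<|\omega|<\eta$ and on $|\omega|>1/\eta$.
2. Replace the constant term $-c$, if present, by $-c\cos\eta x$.
3. Multiply by $\operatorname{sinc}^2(\eta x/4)$, whose spectrum is a probability density on $[-\eta/2,\eta/2]$.

None of these operations increases $\Lambda_{ub}$. The resulting spectrum is integrable, compactly supported, and separated from zero. The result is therefore the derivative of a regular interference.

For small $\eta$, the inequality $\inf w'>-(c+m)$ is preserved. The first operation is uniformly small, the second only raises $w'$, and the third multiplies it by a number in $[0,1]$.

As $\eta\to0$, the modified slopes converge uniformly on compact sets. Additive constants in $w$ do not affect (2), so the corresponding maps converge in $C^1$ on compact sets. An attracting orbit persists, with the same period, under small $C^1$ perturbations. This proves (ii) and (iii). ∎
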